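# Composable Centroid Sets for $k$-median and $k$-means in Doubling Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

When the centers of a clustering must be input points, a summary of the data has to contain a good solution, that is, it has to be a *centroid set*. Mazzetto, Pietracaprina and Pucci spend an extra MapReduce round to secure this property. We ask whether centroid sets can instead be composed from subsets chosen independently on the parts of the input, and how large these subsets must be. For $n$ points in doubling dimension $D$, we answer the question up to factors $2^{O(D)}$, both for $k$-median ($z=1$) and for $k$-means ($z=2$). Let $K=k\epsilon^{-D}$. Under an arbitrary partition into sufficiently large parts, a $(1+\epsilon)$-approximation requires $n^{D/(D+z)}K^{z/(D+z)}$ points per part, and farthest-first traversal attains this bound. Under a random partition the optimal size is $K$, with no dependence on $n$. As a consequence, we obtain 2-round MapReduce algorithms whose approximation ratios are arbitrarily close to the best sequential ones, and which use less local memory than the known 3-round algorithms.

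## 1 Introduction

Given a set $P$ of $n$ points in a metric space, the $k$-median (resp., $k$-means) problem asks for $k$ centers that minimize the sum of the distances (resp., squared distances) from the points to their nearest centers. We consider the discrete versions, where the centers must belong to $P$. The standard way to handle a large instance is to split it into $L$ parts, summarize each part separately, and run a sequential algorithm on the union of the summaries. This takes two MapReduce rounds.

In the discrete setting the union has two tasks. It must estimate the cost of every solution, and it must contain a nearly optimal solution. Mazzetto, Pietracaprina and Pucci [18] capture the first task with *bounded coresets*, which they prove to be composable, and the second with *centroid sets*. With bounded coresets alone, their analysis turns a sequential $\alpha$-approximation for $k$-median into a $(2\alpha+O(\epsilon))$-approximation. To reach $\alpha+O(\epsilon)$ they build a centroid set, by broadcasting all the summaries and visiting the data again.

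This paper studies whether that second visit is necessary: *are centroid sets composable too, and at what size?*

### 1.1 Related work

Approximate centroid sets go back to Matoušek [17]. In $\mathbb R^d$, Har-Peled and Mazumdar [13] construct discrete ones of size $O(k^2\epsilon^{-2d}\log^2n)$. Huang et al. [15] obtain size independent of $n$ in doubling metrics. These constructions have access to the whole input. Coresets that only preserve costs are well understood (see, e.g., [8]), but they need not contain a nearly optimal solution. For bounded coresets, a factor $\log n$ in the size is unavoidable [3].

The 3-round algorithms of [18] use local memory $O(n^{2/3}k^{1/3}(c/\epsilon)^{2D}\log^2n)$. Dandolo et al. [10] reduce this to $O(\sqrt{nk}\,(c/\epsilon)^{2D}\log^2n)$, again in three rounds. Recent fully scalable algorithms such as [9] use less memory, but need more rounds and give only a constant approximation.

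Composable coresets were formalized in [16]. Random partitions are known to help in submodular maximization [2, 20] and in $k$-center with outliers [5]. On the negative side, a barrier at ratio 2 is known for one-pass algorithms with polylogarithmic space, in general metrics [4] and for the medoid in dimension $\Theta(n)$ [7]. Our first lower bound hides a good center among many candidates, as the reduction from indexing in [7] does. To our knowledge, the size of composable centroid sets in bounded dimension has not been studied.

### 1.2 Our contribution

Let $z=1$ for $k$-median and $z=2$ for $k$-means, and define
$$K=k\epsilon^{-D},\qquad \Phi=n^{\frac{D}{D+z}}K^{\frac{z}{D+z}}=k\left(\frac{n}{k\epsilon^z}\right)^{\frac{D}{D+z}}.$$
We determine how many points each part must forward for the union to contain a $(1+\epsilon)$-approximate solution.

| Partition | Optimal size, up to $2^{O(D)}$ | Upper bound | Lower bound |
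|---|---|---|---|
| arbitrary | $\min\{n/L,\ \Phi\}$ | Theorem 3.2 | Theorem 3.7 |
| random | $\min\{n/L,\ K\}$ | Theorem 3.6 | Theorem 3.8 |

The bounds match for all $D\ge2$, $k\ge3$, $L\ge2$ and sufficiently small $\epsilon$, provided that $n/L\ge c^Dk$ for a constant $c$. For arbitrary partitions, the exponent $D/(D+z)$ persists up to ratios that approach $2^z$ as $D$ grows.

Thus, under an arbitrary partition, the extra round of [18] cannot be removed without a polynomial increase in memory. A random partition makes it unnecessary. We obtain randomized 2-round $(\alpha+O(\epsilon))$-approximation algorithms with local memory $O(\sqrt{nk\log n}\,(c/\epsilon)^{D})$, which need no knowledge of $D$. If $D$ is known, the exponent drops to $D/2$. Our bounds also settle how many points a one-pass streaming algorithm must store to produce $(1+\epsilon)$-approximate centers.

The main technical step is the construction for random partitions. The constructions of [13, 18] cover about $\log n$ rings around each approximate center with the same relative precision. We observe that an optimal center can lie away from a concentration of its own points only if other points pull it away. A random part can measure this pull and cover each ring accordingly. The resulting sizes have a sum that does not depend on $n$.

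**Organization of the paper.** Section 2 fixes the model and collects basic tools. Section 3 gives the constructions (Subsections 3.1 and 3.2), the lower bounds (Subsections 3.3 and 3.4), and the MapReduce algorithms (Subsection 3.5). Section 4 closes with open questions.

## 2 Preliminaries

The input $P$ is a multiset of $n\ge k$ points from a metric space $\mathcal M$. We assume that $\mathcal M$ has doubling dimension at most $D$, for an integer $D\ge2$: every ball is covered by $2^D$ balls of half the radius. The letter $c$ denotes a sufficiently large absolute constant, and $\epsilon\in(0,1)$ unless stated otherwise.

We write $\mathrm{cost}(X,S)=\sum_{x\in X}d(x,S)^z$, with $d(x,\emptyset)=\infty$. Let $\mathrm{opt}_k(X)$ be the minimum cost over $S\subseteq X$ with $|S|\le k$, and let $\mathrm{OPT}=\mathrm{opt}_k(P)$. Moving each center to its nearest point of $X$ shows that
$$\mathrm{opt}_{|S|}(X)\le2^z\,\mathrm{cost}(X,S)\qquad\text{for all finite }S\subseteq\mathcal M.\tag{1}$$
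When $\mathrm{OPT}>0$, we fix an optimal solution $O=\{o_1,\dots,o_k\}$. The cluster $C_i$ of $o_i$ has $n_i$ points and cost $\omega_i$.

**Definition 2.1.** A set $E\subseteq P$ is an *$\epsilon$-centroid set* if it contains a solution of cost at most $(1+\epsilon)\mathrm{OPT}$.

A *scheme* consists of $L$ rules. Rule $\ell$ receives part $P_\ell$ of a partition of $P$ and forwards a subset $E_\ell\subseteq P_\ell$. On every input, $\bigcup_\ell E_\ell$ must be an $\epsilon$-centroid set with probability at least $3/4$. The *size* of the scheme is the maximum, over all inputs, of the expectation of $\frac1L\sum_\ell|E_\ell|$.

In an *arbitrary partition*, an adversary chooses parts of size $n/L$. In a *random partition*, each point chooses its part uniformly and independently. The rules may know $\mathcal M$ and all parameters, share random bits, and use unbounded time.

**Lemma 2.2.** If $\rho\ge r/4>0$, a ball of radius $\rho$ contains at most $(4\rho/r)^D$ points with pairwise distances greater than $r$.

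*Proof.* Let $j\ge0$ be least with $2^{-j}\rho\le r/2$, so that $2^j\le4\rho/r$. Cover the ball with $2^{jD}$ balls of radius $2^{-j}\rho$. Each contains at most one of the points. ∎

**Lemma 2.3.** Let $E\subseteq P$ and $0<\eta\le1$.

(a) If $\sum_in_i\,d(o_i,E)^z\le\eta^z\mathrm{OPT}$, then $E$ is a $3\eta$-centroid set.

(b) Let $E$ be an $\eta$-centroid set, and let $\tau:P\to E$ satisfy $\sum_xd(x,\tau(x))^z\le\eta^z\mathrm{OPT}$. Weight each point of $E$ by its number of preimages. Then every $\alpha$-approximate solution of the weighted instance costs at most $\alpha(1+3\eta)^z\mathrm{OPT}$ on $P$.

*Proof.* For (a), move each $o_i$ to its nearest point of $E$. By Minkowski's inequality, the new cost is at most $(1+\eta)^z\mathrm{OPT}$.

For (b), the same inequality shows that the $z$-th roots of the costs of any solution on $P$ and on the weighted set differ by at most $\eta\,\mathrm{OPT}^{1/z}$. The $z$-th root of the final cost is therefore at most $(\alpha^{1/z}(1+2\eta)+\eta)\mathrm{OPT}^{1/z}$. ∎

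**Lemma 2.4.** Let $Z$ be a sum of independent variables in $[0,1]$, with mean $\mu$.

(a) If $a>0$ and $\mu\le a$, then $\Pr[Z\ge3a]\le e^{-a}$.

(b) The variable $X=\mu/\max\{1,Z\}$ satisfies $\mathbb E\,e^{X/8}\le e$.

*Proof.* Part (a) follows from $\mathbb E\,e^Z\le e^{(e-1)\mu}$. For (b), we always have $X\le\mu$, and $X\le2$ unless $Z<\mu/2$. By the Chernoff bound, the latter event has probability at most $e^{-\mu/8}$. Hence $\mathbb E\,e^{X/8}\le e^{1/4}+1<e$. ∎

The *farthest-first traversal* [11] of a set $T$ starts from any point and repeatedly appends a point farthest from those already listed. For $u>0$, let $T_u$ be the shortest nonempty prefix that is within distance $u$ of every point of $T$. The points of $T_u$ have pairwise distances greater than $u$, and $T_v\subseteq T_u$ for $v\ge u$.

## 3 Composable centroid sets in MapReduce

### 3.1 A first approach: farthest-first traversal

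Under an arbitrary partition, any point of a part may be the best center for a large cluster stored elsewhere. This suggests covering each part at a uniform resolution. Let $r=\epsilon(\mathrm{OPT}/n)^{1/z}$.

**Lemma 3.1.** A subset of $P$ with pairwise distances greater than $r$ has at most $17\Phi$ points.

*Proof.* If $\mathrm{OPT}=0$, it has at most $k\le\Phi$ points. Otherwise let $x=(n/(k\epsilon^z))^{1/(D+z)}\ge1$ and $\rho=xr/4$. At most $\mathrm{OPT}/\rho^z=4^z\Phi$ points of $P$ are farther than $\rho$ from $O$. By Lemma 2.2, the subset has at most $kx^D=\Phi$ other points. ∎

**Theorem 3.2.** Let each part forward the first $\lfloor17\Phi\rfloor$ points of its farthest-first traversal, or all its distinct points if there are fewer. For every partition, the union is a $3\epsilon$-centroid set, and every point is within distance $r$ of a point forwarded by its own part.

*Proof.* If some point were farther than $r$ from the prefix, the first $\lfloor17\Phi\rfloor+1$ points of that traversal would contradict Lemma 3.1. If $\mathrm{OPT}=0$, all distinct points are therefore forwarded. Otherwise, apply Lemma 2.3(a). ∎

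### 3.2 Construction for random partitions

We use a deterministic, linear-space $\beta$-approximation algorithm, where $\beta$ is an absolute constant (e.g., local search [1, 12]). Each part $Q$ runs the following procedure with an integer parameter $\kappa\ge k$. A *scale* is an integer power of 2, possibly with negative exponent.

**Algorithm** $\texttt{GradedCover}(Q,\kappa,\epsilon)$

1. Put each point of $Q$ in $Q'$ independently with probability $1/2$. Compute a $\beta$-approximate solution $T$ for $Q'$ with $4\kappa$ centers, and set $f=\mathrm{cost}(Q',T)/\kappa$.
2. While adding some point of $Q'$ to $T$ lowers $\mathrm{cost}(Q',T)$ by more than $f$, add it.
3. If $Q$ has at most $\kappa$ distinct points, or at most $400\kappa$ points at positive distance from $T$, return all its distinct points. Otherwise, if $T=\emptyset$, return $\emptyset$.
4. Let $g>0$ be least such that $\sum_{x\in Q}\min\{1,d(x,T)^z/g^z\}\le400\kappa$. Set $E=T\cup\{x\in Q:d(x,T)\ge g\}$.
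5. Put each $x\in Q$ with $0<d(x,T)<g$ in the *cell* $(t,u)$, where $u$ is the scale with $8u\le d(x,T)<16u$ and $t$ is the point of $T_u$ nearest to $x$. Note that $8u\le d(x,t)<17u$.
6. For each nonempty cell $(t,u)$, let
$$W(R)=\sum_{y\in Q:\ 2u<d(y,t)\le R}d(y,t)^{z-1}.$$
Let $R(t,u)$ be the least $R\in[u,g]$ such that $R=g$ or $R\cdot W(R)\ge g^z$. Scan the cell, and add a point $x$ to $E$ whenever $d(x,E)^z>\epsilon^zu^{z-1}R(t,u)$.
7. Return $E$.

Ties are broken by a fixed order on the points. The procedure takes polynomial time and linear space, and it does not use $D$, $n$ or $L$. The quantity $W(R)$ measures the pull away from $t$, and $R(t,u)$ is a variant of the radius of Mettu and Plaxton [19]. Computing $T$ from half of $Q$ leaves independent randomness for measuring the pull.

We first bound the size of the output. The last count in the proof is the usual argument for the linear size of net-trees (cf. [14]).

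**Lemma 3.3.** The output of $\texttt{GradedCover}$ always has $O(\kappa(c/\epsilon)^D)$ points.

*Proof.* Step 2 adds at most $\kappa$ points, so $|T|\le5\kappa$. Steps 3 and 4 select at most $405\kappa$ points.

Consider a cell, and write $R=R(t,u)$ and $\theta=u/R\le1$. The points it adds are farther than $\epsilon u\theta^{-1/z}$ from $t$ and from each other. If this distance is at least $17u$, the cell adds nothing. Otherwise, by Lemma 2.2 and $D\ge z$, it adds at most
$$(68/\epsilon)^D\theta^{D/z}\le(68/\epsilon)^D\theta$$
points. It suffices to show that the values $\theta$ sum to $O(20^D\kappa)$.

Let $\Lambda(t,u)>u$ be the distance from $t$ to $T_u\setminus\{t\}$. We split the cells into three classes.

*Cells with $R=g$.* For fixed $t$, the values $u/g$ form part of a geometric series with $u<g/8$. These cells contribute at most $|T|$.

*Cells with $R<g$ and $R<\Lambda(t,u)/2$.* Here $\theta\le uW(R)/g^z$. If $y$ occurs in $W(R)$, then $t$ is its unique nearest point in $T_u$. So $y$ occurs in at most one such cell per scale, and $d(y,T)\ge d(y,t)-u$.

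Let $a_y=\min\{g,d(y,T)\}$. Since $2u<d(y,t)<g$, we get $u<a_y$ and $d(y,t)\le2a_y$. These cells therefore contribute at most
$$g^{-z}\sum_{y\in Q}\ \sum_{u<a_y}u\,(2a_y)^{z-1}\le4g^{-z}\sum_{y\in Q}a_y^z\le1600\kappa.$$

*The remaining cells.* Here $\theta\le2u/\Lambda(t,u)$. For a scale $v$, call $(t,v)$ *crowded* if $t\in T_v$ and $\Lambda(t,v)\le5v$. Given the cell, let $v\ge u$ be the least scale with $\Lambda(t,u)\le4v$.

We claim that $(t,v)$ is crowded. This is clear if $v=u$. Otherwise $\Lambda(t,u)>2v$. Since $T_v\subseteq T_u$ has a point within distance $v$ of $t$, we have $t\in T_v$. The nearest neighbor of $t$ in $T_u$ is also within distance $v$ of a point of $T_v$. That point cannot be $t$, so $\Lambda(t,v)\le5v$.

In both cases $\Lambda(t,u)>v$, so $\theta\le2u/v$. Charging $\theta$ to $(t,v)$, each crowded pair receives at most 4.

If $(t,v)$ is crowded, then $t$ or its nearest neighbor in $T_v$ is missing from $T_{8v}$. By Lemma 2.2, there are at most $20^D|T_v\setminus T_{8v}|$ crowded pairs at scale $v$. A point belongs to $T_v\setminus T_{8v}$ for at most three scales. So this class contributes at most $12\cdot20^D|T|$. ∎

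We now turn to accuracy. If $\mathrm{OPT}=0$, Step 3 forwards all distinct points, so assume $\mathrm{OPT}>0$. Define
$$\varphi=\frac{\mathrm{OPT}}{L\kappa},\qquad G=(36\beta\varphi)^{1/z}.$$
Fix $i$, and let $Q,Q',T,f,g,E$ refer to the part that receives $o_i$. Every other point lies in $Q$ independently with probability $1/L$.

For each cluster $C_j$, let $B_j$ consist of its points within distance $r_j=(2\omega_j/n_j)^{1/z}$ of $o_j$. Then $|B_j|\ge n_j/2$, so $N_j=|B_j\cap Q'|$ has mean at least $n_j/(4L)$. Put $X_{ij}=\mathbb E[N_j]/\max\{1,N_j\}$.

The next lemma shows that $T$ is also good for points that were not used to compute it.

**Lemma 3.4.** With probability at least $1-3e^{-\kappa}$, both of the following hold:
$$n_j\min\{G,d(o_j,T)\}^z\le50\omega_j+4LG^zX_{ij}\quad\text{for all }j,\tag{2}$$
$$\sum_{x\in Q}\min\{1,d(x,T)^z/G^z\}\le400\kappa.\tag{3}$$

*Proof.* The sum $\sum_{y\in Q}\min\{1,d(y,O)^z/\varphi\}$ has mean at most $\kappa$. By Lemma 2.4(a), it is below $3\kappa$ except with probability $e^{-\kappa}$. In that case, add to $O$ the points of $Q$ with $d(y,O)^z\ge\varphi$. This gives at most $4\kappa$ centers, with cost at most $3\kappa\varphi$ on $Q'$. By (1), $f\le12\beta\varphi=G^z/3$.

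Inequality (2) is immediate if $N_j=0$ or $d(o_j,T)\le5r_j$. Otherwise let $\rho=d(o_j,T)$. Adding a point of $B_j\cap Q'$ to $T$ would save at least
$$N_j\big((4\rho/5)^z-(2\rho/5)^z\big)\ge N_j\rho^z/3.$$
Since Step 2 has ended, $\rho^z\le G^z/N_j$, and (2) follows.

The variables $X_{i1},\dots,X_{ik}$ are independent. By Lemma 2.4(b), their sum exceeds $16\kappa$ with probability at most $e^{k-2\kappa}\le e^{-\kappa}$. If it does not, (2) and the triangle inequality give
$$\sum_{y\in P}\min\{G,d(y,T)\}^z\le2\,\mathrm{OPT}+2\big(50\,\mathrm{OPT}+64L\kappa G^z\big)\le131L\kappa G^z.$$

This last bound is an event that depends only on $Q'$. Condition on any $Q'$ for which it holds. Each point outside $Q'$, other than $o_i$, lies in $Q$ independently with probability $1/(2L-1)\le1/L$. So the contribution of $Q\setminus Q'$ to (3) has mean at most $131\kappa+1\le132\kappa$, and it exceeds $396\kappa$ with probability at most $e^{-\kappa}$. The contribution of $Q'$ is at most $\kappa f/G^z\le\kappa/3$. A union bound over the three failure events completes the proof. ∎

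The following lemma is where the optimality of $o_i$ is used.

**Lemma 3.5.** There is a random variable $Y_i\ge0$ with $\mathbb E\,e^{Y_i/8}\le e$ such that, whenever (2) and (3) hold,
$$n_i\,d(o_i,E)^z\le\epsilon^z\big(274\omega_i+LG^z(20X_{ii}+12Y_i)\big).$$

*Proof.* Under (3), either Step 3 returns all distinct points, or Step 4 is reached and $g\le G$. Indeed, if $T=\emptyset$, then (3) says that $|Q|\le400\kappa$.

Condition on $Q'$, which fixes $T$. If $d(o_i,T)=0$ or $d(o_i,T)\ge G$, set $Y_i=0$. In these cases (3) implies $d(o_i,E)=0$. Otherwise, define $t$ and $u$ from $o_i$ as in Step 5, and let $\rho=d(o_i,t)\in[8u,17u)$.

Replacing $o_i$ by $t$ cannot improve the optimal solution, so
$$\sum_{y\in C_i}\big(d(y,t)^z-d(y,o_i)^z\big)\ge0.$$
Call $y\in C_i$ *near* if $d(y,t)\le2u$. A near point contributes at most $(\rho/4)^z-(3\rho/4)^z=-\rho^z/2$. Any other point contributes at most $z\rho\,d(y,t)^{z-1}$.

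Let $n'$ be the number of near points, and let $M$ be the sum of $d(y,t)^{z-1}$ over the other points of $C_i$. We obtain $n'\rho^{z-1}\le2zM$, hence $n'u^{z-1}\le2M$. Also $(n_i-n')u^{z-1}\le M$. Therefore $M\ge n_iu^{z-1}/3$.

Set $R_0=\max\{34u,\ 24\omega_i/(n_iu^{z-1})\}$. A point with $d(y,t)>R_0$ satisfies $d(y,t)\le2d(y,o_i)$. Such points contribute at most $4\omega_i/R_0\le n_iu^{z-1}/6$ to $M$. So the set $A=\{y\in C_i:2u<d(y,t)\le R_0\}$ satisfies
$$\sum_{y\in A}d(y,t)^{z-1}\ge n_iu^{z-1}/6.$$

If $R_0\ge G$, set $Y_i=0$ and $R^*=R_0$. Otherwise, set
$$Z=\sum_{y\in A\cap Q}\left(\frac{d(y,t)}G\right)^{z-1},\qquad Y_i=\frac{\mathbb E[Z\mid Q']}{\max\{1,Z\}},\qquad R^*=\max\left\{R_0,\frac G{\max\{1,Z\}}\right\}.$$
Given $Q'$, the points of $A$ lie in $Q$ independently, each with probability at least $1/(2L)$, and each term of $Z$ is in $[0,1]$. So Lemma 2.4(b) applies to $Y_i$, and
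$$\mathbb E[Z\mid Q']\ge\frac{n_iu^{z-1}}{12LG^{z-1}}.$$

Now assume (2) and (3). We may suppose that $o_i$ is put in the cell $(t,u)$, since otherwise $d(o_i,E)=0$. We claim that $R(t,u)\le R^*$. This is clear if $R^*\ge g$. Otherwise $R^*<G$, so $Z>1$ and
$$R^*\,W(R^*)\ge(G/Z)\cdot ZG^{z-1}\ge g^z,$$
which proves the claim. Step 6 then gives
$$n_i\,d(o_i,E)^z\le\epsilon^zn_iu^{z-1}R^*\le\epsilon^z\big(34n_iu^z+24\omega_i+12LG^zY_i\big).$$
Finally, $8u\le d(o_i,T)<G$ and (2) imply $34n_iu^z\le250\omega_i+20LG^zX_{ii}$. ∎

These lemmas combine into the upper bound for random partitions.

**Theorem 3.6.** For all $\epsilon,\delta\in(0,1)$, there is a rule that forwards $O(k\log(2/\delta)(c/\epsilon)^D)$ points per part and, under a random partition, yields an $\epsilon$-centroid set with probability at least $1-\delta$.

*Proof.* Run $\texttt{GradedCover}$ with $\kappa=\lceil k\ln(8/\delta)\rceil$ and precision $\epsilon'=\epsilon/(57000\beta)$. Lemma 3.3 gives the size.

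The conclusions of Lemma 3.4 hold for all $i$, except with probability $3ke^{-\kappa}\le3\delta/8$. By convexity, $\mathbb E\exp(\sum_iX_{ii}/(8k))\le e$. Hence $\sum_iX_{ii}\le16\kappa$ except with probability $e^{1-2\kappa/k}\le\delta/8$. The same holds for $\sum_iY_i$.

On these events, Lemma 3.5 and $L\kappa G^z=36\beta\,\mathrm{OPT}$ give
$$\sum_in_i\,d\Big(o_i,\bigcup_\ell E_\ell\Big)^z\le(\epsilon')^z(274+32\cdot16\cdot36\beta)\,\mathrm{OPT}\le(\epsilon/3)^z\mathrm{OPT}.$$
The theorem follows from Lemma 2.3(a). ∎

### 3.3 Lower bound for arbitrary partitions

Both lower bounds use the following notions. Let $b=2^D\ge4$. Call a space *splittable* if every ball of radius $r$ is a union of at most $b$ sets of diameter at most $r/2$. Such a space has doubling dimension at most $D$.

For strings $v\ne v'$ of equal length over an alphabet of size $b$, let $\sigma(v,v')=2^{-j}$, where $j\ge1$ is the first position at which they differ. This ultrametric is splittable: a ball consists of the strings with a given prefix, and we split it by the next letter.

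We join finite splittable spaces $\mathcal M_1,\mathcal M_2,\dots$, called *blocks*, by placing $\mathcal M_i$ and $\mathcal M_j$ at distance $H\cdot4^{\max\{i,j\}}$, where $H$ exceeds all their diameters. A ball that meets several blocks equals $\mathcal M_1\cup\dots\cup\mathcal M_j$ for some $j$, and it splits into $\mathcal M_j$ and the rest. The joined space is therefore splittable.

We use at most $k$ blocks. We take $H$ so large that every solution of cost at most $4\,\mathrm{OPT}$ has a center in each block that contains input points.

**Theorem 3.7.** Let $k,L\ge2$. There are spaces of doubling dimension at most $D$ in which every scheme for arbitrary partitions obeys the following bounds.

(a) If $\epsilon\le1/8$ and $n/L\ge c^Dk$, its size is at least $2^{-O(D)}\min\{n/L,\Phi\}$.

(b) If $D$ and $\epsilon>0$ are fixed with $1+\epsilon<2^z\big(1-\frac1{2^D-1}\big)$, and $n/(Lk)$ is large enough, its size is $\Omega(\min\{n/L,\ k(n/k)^{D/(D+z)}\})$.

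*Proof.* **Parameters.** Let $h=b-1$. Choose $\gamma\in(0,1/6]$ and an integer $t_0\ge0$ so that
$$(1-3\gamma)(\lambda-1)>\epsilon,\qquad\text{where }\lambda=\min\{(1+2^{-t_0})^z,\ 2^z(1-1/h)\}.$$
For (a), take $\gamma=1/6$ and the largest $t_0$ with $2^{-t_0}>2\epsilon$. For (b), take $t_0=0$ and $\gamma$ small enough. Let $m$ be the largest power of $b$ not exceeding
$$\frac\gamma{16}\min\left\{\frac n{Lk},\ \left(\frac{2^{zt_0}n}k\right)^{D/(D+z)}\right\}.$$
The hypotheses ensure $m\ge1$. Write $m=b^{a+t}$ with $t=\min\{t_0,\log_bm\}$. It suffices to prove that the size is at least $\gamma(k-1)m$.

**The block.** Its points are triples $(x,i,v)$, where $x$ and $v$ are strings of lengths $a$ and $t$, and $0\le i\le h$. Points with $i=0$ are *hubs*, and the others are *leaves*. The distance between $(x,i,v)$ and $(x',i',v')$ is
$$\begin{cases}2^{a+2}\sigma(x,x')&\text{if }x\ne x',\\ \sigma(v,v')&\text{if }x=x'\text{ and }i=i',\\ 1+\sigma(v,v')&\text{if }x=x'\text{ and exactly one of }i,i'\text{ is }0,\\ 2&\text{otherwise.}\end{cases}$$
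For fixed $x$, this is the sum of $\sigma$ and a star metric, truncated at 2. Between different strings $x$, it is an ultrametric with values at least 4. Hence it is a metric.

The block is splittable. Split a ball of radius $r$ by the next letter of $v$ if $r<1$, by $i$ if $1\le r<4$, and by the next letter of $x$ if $r\ge4$.

**The input.** Join $k-1$ such blocks and one single-point block. Part $P_1$ contains all $(k-1)m\le n/L$ hubs. In each of the $k-1$ blocks, choose a uniformly random *planted* hub $(x,0,v)$. Put $w=\lfloor n/(2kh)\rfloor$ copies of each leaf $(x,i,v)$ in the other parts. These are fewer than $n/2$ points in total. Fill all remaining places with copies of the single point.

A good solution has exactly one center per block. By symmetry, serving the hubs of a block from any one hub has the same cost $A$. Serving them from a leaf costs at least $A$. By the choice of $m$,
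$$A\le m2^{z(a+1)}\le4m\max\{1,\ m^{z/D}2^{-zt_0}\}\le\frac{\gamma n}{4k}\le\gamma hw.$$
The planted hub serves its block at cost $A+hw$. Any other hub is at distance at least $1+2^{-t}$ from the input leaves. An input leaf is at distance 2 from $(h-1)w$ of them. So any center other than the planted hub costs at least $A+\lambda hw$.

**The bound.** Suppose that rule 1 forwards fewer than $\gamma(k-1)m$ points of $P_1$ in expectation. Since $P_1$ is independent of the planted hubs, with probability at least $1/2$ at most a fraction $2\gamma$ of them is forwarded. Every solution among the forwarded points then has ratio at least
$$1+\frac{(1-2\gamma)(\lambda-1)}{1+\gamma}\ge1+(1-3\gamma)(\lambda-1)>1+\epsilon.$$
The scheme would thus fail with probability at least $1/2$ on some fixed input, a contradiction.

The same argument applies to every rule when it is given the multiset $P_1$. The input in which all parts equal $P_1$ proves the bound. ∎

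**Application to Euclidean spaces.** The polynomial bound also holds in $\mathbb R^d$ for fixed $d$. Use far-apart blocks whose $m$ hubs form a cubic grid of spacing 10. For $k$-means, put two opposite leaves at distance 1 from the planted hub, and let $h=\lambda=2$. For $k$-median and $d\ge2$, use an equilateral triangle of circumradius 1, and let $h=3$ and $\lambda=2/\sqrt3$.

The planted hub serves its block at cost $hw+O(m^{1+z/d})$, and every other center costs at least $\lambda hw$. The argument above gives size $\Omega(\min\{n/L,\ k(n/k)^{d/(d+z)}\})$ for every fixed ratio below $\lambda$. In particular, the exponent is at least $1/3$ for discrete $k$-means on the line.

### 3.4 Lower bound for random partitions

A random part sees a sample of every large cluster, so the previous instances become easy. We now use pairs of centers that are good only together.

**Theorem 3.8.** Let $k\ge3$, $L\ge2$, $\epsilon\le10^{-6}$ and $n/L\ge c^Dk$. There is a space of doubling dimension at most $D$ in which every scheme for random partitions has size at least $2^{-O(D)}\min\{n/L,K\}$.

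*Proof.* Write $m=b^t$ and $\eta=2^{-t-1}$, where $t$ is the largest integer such that $\eta>24000\epsilon$ and $1000kLm\le n$. The hypotheses give $t\ge4$, and maximality gives $km\ge2^{-O(D)}\min\{n/L,K\}$. Identify the strings of length $t$ with $V=\mathbb F_2^{Dt}$.

**The block.** It consists of three groups.

- The first has points $p_v$ for $v\in V$, at distances $\sigma(v,v')$, and three leaves. Each leaf is at distance 1 from all the $p_v$ and at distance 2 from the other two leaves.
- The second is a copy of the first, with points $q_v$.
- The third has points $y_{x,e}$ for $x\in V$ and $e\in\mathbb F_2$. Their distances are given by $\sigma$ on the strings $xe$ of length $t+1$.

Distances between groups are 8, with the exceptions
$$d(p_v,y_{x,e})=8-\eta\ \text{ if }\langle v,x\rangle=e,\qquad d(q_v,y_{x,e})=8-\eta\ \text{ if }\langle v,x\rangle\ne e.$$
All positive distances within a group lie in $[\eta,2]$, so the triangle inequality holds. The block is splittable. Split a ball by the next letter if $r<1$, into at most three leaves and the rest if $1\le r<4$, and into groups if $r\ge4$.

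**The input.** Join $B=\lfloor(k-1)/2\rfloor$ such blocks and $k-2B$ single-point blocks. In each of the $B$ blocks, choose $v^*\in V$ uniformly and independently, and take:

- one copy of $p_{v^*}$ and one copy of $q_{v^*}$;
- $L$ copies of every other $p_v$;
- $4L$ copies of every $y_{x,e}$;
- $w=300Lm$ copies of every leaf.

This uses at most $905kLm$ points. Distribute the remaining points among the single-point blocks, leaving none empty.

**Cost of a block.** The centers $p_{v^*},q_{v^*}$ serve their block at cost
$$\Gamma=6w+L\sum_v\sigma(v,v^*)^z+8Lm(8-\eta)^z\le8w,$$
which does not depend on $v^*$. Call the block *missed* if $p_{v^*}$ is not forwarded, and let $\Delta=Lm\eta$. We claim that a block with $j\ge1$ forwarded centers costs at least
$$\Gamma+\Delta\cdot\mathbf 1[\text{missed}]+12w(2-j).\tag{4}$$

For $j\ge3$, this bound is negative. If one of the first two groups has no center, its leaves cost at least $24w$, which exceeds (4). It remains to consider $j=2$, with one center in each of these groups.

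If either center is a leaf, the six leaves cost at least $7w$, and the block costs at least $\Gamma+w-Lm\ge\Gamma+\Delta$. Otherwise the centers are some $p_v$ and $q_{v^*}$. For $v=v^*$, the cost is $\Gamma$ and the block is not missed.

For $v\ne v^*$, a quarter of the pairs $(x,e)$ satisfy $\langle v,x\rangle\ne e=\langle v^*,x\rangle$. These points are at distance 8 from both centers, which adds at least $2\Delta$ to the cost. By the symmetry of $\sigma$, the cost of the points $p_{v'}$ decreases by exactly $(L-1)\sigma(v,v^*)^z\le L/2\le\Delta$. This proves (4).

The $B$ blocks share at most $2B$ centers, and $\mathrm{OPT}\le B\Gamma$. Summing (4), if at least $B/10$ blocks are missed, the ratio is at least $1+\eta/24000>1+\epsilon$.

**Probability of missing a block.** Fix a block and a part $\ell$. Condition on the random bits of the rule, and on everything the part receives except the points $p_v,q_v$ of this block. Let $N=(N_v)$ count the copies of each $p_v$ in the part, and let $\zeta(N)$ be the number of its zero entries.

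Let $\pi$ be the law of $m$ independent $\mathrm{Bin}(L,1/L)$ variables. Such a variable equals 1 with probability $\pi_1=(1-1/L)^{L-1}$, and equals 0 with probability $(1-1/L)\pi_1$. For a vector $N$ with $N_v=1$, compare two events.

- The part sees $N$, we have $v^*=v$, and the part receives $p_{v^*}$ but not $q_{v^*}$. This has probability $\frac1{mL}(1-\frac1L)\pi(N)/\pi_1$.
- The part sees $N$ and receives neither $p_{v^*}$ nor $q_{v^*}$. This has probability $\frac{\zeta(N)}m(1-\frac1L)\pi(N)/\pi_1$.

The rule has the same input in both events. If $\zeta(N)\ge m/8$, the first probability is at most $8/(mL)$ times the second. Now sum over these $N$ and over the forwarded $p_v$, and remove the conditioning. Events of the first type with $\zeta(N)\ge m/8$ in which $p_{v^*}$ is forwarded have total probability at most $8s'/(mL)$. Here $s'$ is the expected number of points that the part forwards from this block.

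Two cases remain. The part receives both $p_{v^*}$ and $q_{v^*}$ with probability $1/L^2$. Given that it receives $p_{v^*}$, the variable $\zeta(N)$ dominates $\mathrm{Bin}(m-1,1/4)$. Since $m\ge256$, Hoeffding's inequality bounds the conditional probability of $\zeta(N)<m/8$ by $1/20$.

Sum over all parts and blocks. For a scheme of size $s$, the expected number of blocks that are not missed is at most
$$B\left(\frac1L+\frac1{20}\right)+\frac{8s}m.$$
If $s\le Bm/160$, this is at most $0.6B$. Success requires more than $0.9B$ such blocks, so it has probability at most $2/3$ by Markov's inequality. Hence $s>Bm/160\ge km/640$. ∎

### 3.5 MapReduce algorithms for $k$-median and $k$-means

We use the following result of [18, Subsections 3.1 and 3.3]. From a part $Q$, one can compute in linear space, without knowing $D$, a subset $F$ of $O(k(c/\epsilon)^D\log n)$ points such that $\mathrm{cost}(Q,F)\le\epsilon^z\mathrm{opt}_k(Q)$.

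**First Round.** Partition $P$ at random into $L\le n$ parts. On each $P_\ell$, compute this set $F_\ell$ and the set $E_\ell$ of Theorem 3.6 with $\delta=1/n$. Map every point of $P_\ell$ to its nearest point of $E_\ell\cup F_\ell$, and use the numbers of preimages as weights.

**Second Round.** Gather the weighted points in one reducer, and run a linear-space $\alpha$-approximation algorithm on them, with constant $\alpha$.

**Theorem 3.9.** For $\epsilon\le1/2$, with probability at least $1-2/n$, this algorithm returns an $(\alpha+O(\epsilon))$-approximate solution using linear aggregate memory and local memory
$$O\big(n/L+Lk(c/\epsilon)^D\log n\big).$$
A choice of $L$ independent of $D$ gives local memory $O(\sqrt{nk\log n}\,(c/\epsilon)^D)$. If $D$ is known, $O(\sqrt{nk\log n}\,(c/\epsilon)^{D/2})$ suffices.

*Proof.* By (1), the map used for the weights has total cost at most
$$\epsilon^z\sum_\ell\mathrm{opt}_k(P_\ell)\le(2\epsilon)^z\mathrm{OPT}.$$
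Theorem 3.6 and Lemma 2.3(b), with $\eta=2\epsilon$, give the approximation ratio except with probability $1/n$. By Lemma 2.4(a), all parts have fewer than $3(n/L+2\ln n)$ points except with probability $1/n$.

For the last two bounds, take $L=\lceil\sqrt{n/(k\log n)}\rceil$ and $L=\lceil\sqrt{n/(k(c/\epsilon)^D\log n)}\rceil$, respectively. When this gives $L=1$, memory $O(n)$ is within the stated bound. ∎

Conversely, consider any 2-round algorithm that runs a scheme and gathers the forwarded points in one reducer. With a scheme of size $s$, its expected load is at least $\max\{n/L,Ls\}\ge\sqrt{ns}$ on some input. Under the hypotheses of Theorems 3.7 and 3.8, the load is therefore at least
$$2^{-O(D)}\min\{n,\sqrt{nK}\}\quad\text{(random partition)},\qquad 2^{-O(D)}\min\{n,\sqrt{n\Phi}\}\quad\text{(arbitrary partition)}.$$
Theorem 3.9 matches the first bound up to a factor $2^{O(D)}\sqrt{\log n}$. Theorem 3.2 and Lemma 2.3(b) match the second up to $2^{O(D)}$. For fixed $k,\epsilon,D$, the second bound is $\Omega(n^{3/4})$, whereas three rounds allow $O(\sqrt n\log^2n)$ [10].

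**Application to streaming.** Consider one-pass algorithms that know $n$ and may output only points they have stored. Present the input of Theorem 3.7 with $L=2$, starting with $P_1$. The points stored after $P_1$ play the role of $E_1$. So, under the hypotheses of part (a), a $(1+\epsilon)$-approximation must store $2^{-O(D)}\min\{n,\Phi\}$ points.

For the matching upper bound, recall that the doubling algorithm of [6] maintains $s$ clusters in one pass with $O(s)$ stored points. The distance from each point to the center of its cluster is at most 8 times the optimal $s$-center radius. For $s=\lfloor17\Phi\rfloor$, this is at most $8r$ by Lemma 3.1. Weighting the centers by the cluster sizes and applying Lemma 2.3 gives ratio $\alpha+O(\epsilon)$ with $O(\Phi)$ stored points. Solving the weighted instance exactly gives $\alpha=1$.

## 4 Conclusions

The size of a composable centroid set depends on how the input is split. It is a fixed power of $n$ under an arbitrary partition and independent of $n$ under a random one, and we have determined both values up to factors $2^{O(D)}$. A random partition thus allows two MapReduce rounds to match sequential accuracy for discrete $k$-median and $k$-means, with less memory than the earlier 3-round algorithms. We have not optimized the constants. It remains open to find the exact dependence on $D$, and the exact approximation ratio, as a function of $D$, at which arbitrary partitions stop requiring polynomial size.

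## References

1. V. Arya, N. Garg, R. Khandekar, A. Meyerson, K. Munagala, V. Pandit. Local search heuristics for $k$-median and facility location problems. *SIAM J. Comput.*, 2004.
2. R. Barbosa, A. Ene, H. Nguyen, J. Ward. The power of randomization: distributed submodular maximization on massive datasets. *ICML*, 2015.
3. A. Bhattacharya, Y. Freund, R. Jaiswal. On the $k$-means/median cost function. arXiv:1704.05232.
4. V. Braverman, H. Lang, K. Levin, Y. Rudoy. Metric $k$-median clustering in insertion-only streams. *Discrete Appl. Math.*, 2021.
5. M. Ceccarello, A. Pietracaprina, G. Pucci. Solving $k$-center clustering (with outliers) in MapReduce and streaming, almost as accurately as sequentially. arXiv:1802.09205.
6. M. Charikar, C. Chekuri, T. Feder, R. Motwani. Incremental clustering and dynamic information retrieval. *SIAM J. Comput.*, 2004.
7. M. Charikar, E. Waingarten. Polylogarithmic sketches for clustering. arXiv:2204.12358.
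8. V. Cohen-Addad, D. Saulpic, C. Schwiegelshohn. A new coreset framework for clustering. *STOC*, 2021.
9. A. Czumaj, S. H.-C. Jiang, Y. Jin, J. Lou, W. Wang. Fully scalable MPC algorithms for Euclidean clustering: constant approximation in constant rounds. arXiv:2604.00954.
10. E. Dandolo, A. Pietracaprina, G. Pucci. Distributed $k$-means with outliers in general metrics. arXiv:2202.08173.
11. T. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoret. Comput. Sci.*, 1985.
12. A. Gupta, K. Tangwongsan. Simpler analyses of local search algorithms for facility location. arXiv:0809.2554.
13. S. Har-Peled, S. Mazumdar. On coresets for $k$-means and $k$-median clustering. *STOC*, 2004.
14. S. Har-Peled, M. Mendel. Fast construction of nets in low-dimensional metrics and their applications. *SIAM J. Comput.*, 2006.
15. L. Huang, S. H.-C. Jiang, J. Li, X. Wu. $\varepsilon$-Coresets for clustering (with outliers) in doubling metrics. *FOCS*, 2018.
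16. P. Indyk, S. Mahabadi, M. Mahdian, V. Mirrokni. Composable core-sets for diversity and coverage maximization. *PODS*, 2014.
17. J. Matoušek. On approximate geometric $k$-clustering. *Discrete Comput. Geom.*, 2000.
18. A. Mazzetto, A. Pietracaprina, G. Pucci. Accurate MapReduce algorithms for $k$-median and $k$-means in general metric spaces. *ISAAC*, 2019. arXiv:1904.12728.
19. R. Mettu, C. G. Plaxton. The online median problem. *SIAM J. Comput.*, 2003.
20. V. Mirrokni, M. Zadimoghaddam. Randomized composable core-sets for distributed submodular maximization. *STOC*, 2015.
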